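# A Short Proof of the Regret Bounds for Diffusion Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion Posterior Sampling (DiffPS) optimizes an unknown reward by generating actions from a diffusion model trained on unlabeled data. Its main guarantee bounds both the reward lost and the distance of the actions from the data subspace. The known proof combines confidence ellipsoids with imported theorems on conditional diffusion models. We give a proof from one identity and four short lemmas, whose only non-elementary inputs are time reversal and Girsanov's theorem. The theorem's printed hypotheses conflict with one another, so we state a consistent version and show by counterexample that several stronger readings are false.

## 1 Introduction

In design problems, the valid actions are often known only through examples. The paper *Generative Bandit Optimization via Diffusion Posterior Sampling*, cited here as [GB], models this by giving a bandit agent $n$ samples from an unknown $m$-dimensional subspace of $\mathbb R^D$. Put
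$$k_0=\Big(\frac{Dm^2+D^2m}{n}\Big)^{1/6}.$$
For $D\ge m^2$, Theorem 5.1 of [GB] bounds the reward regret and the misgeneration regret of DiffPS over $T$ rounds by
$$\mathcal{BR}_r=\widetilde O\big(m\sqrt T+T\cdot\mathrm{OnlineDS}(T)\,k_0\,\bar y\big),\tag{1}$$
$$\mathcal{BR}_c=\widetilde O\Big(T\Big(\sqrt{k_0D}+\sqrt{mD/n^{1/2}}\,\sqrt{\bar y^2+m}\Big)\Big).\tag{2}$$
Here $\bar y$ bounds the target rewards and OnlineDS measures distribution shift.

The proof in [GB] analyzes an idealized policy through self-normalized confidence sets (Abbasi-Yadkori et al., 2011; Russo & Van Roy, 2014). It takes both diffusion estimates from Li et al. (2024). Those in turn pass from score estimation to subspace recovery, and then to a comparison of latent distributions (Chen et al., 2023; Yuan et al., 2023). This prompts a question:

*How much of this chain do the two bounds need?*

Our contributions are the following.

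- **A reduction to round one.** The sampled reward and the generated action have the same joint law in every round, so the diffusion model is analyzed only once (Proposition 1).
- **A direct proof of the reward bound.** A second-moment recursion replaces the confidence sets. Subspace recovery and latent distributions play no part (Appendix A.2).
- **A proof of the misgeneration bound without generalization theory.** It compares the training loss with that of a projection, and holds for an arbitrary decoder class (Appendix A.3).
- **A consistent statement.** Taken literally, the theorem is vacuous. Sections 3 and 5 list the conventions we use to give it content, and Appendix C gives counterexamples to the alternatives.

## 2 Background and Notation

We write $\|v\|_A^2=v^\top Av$, and $\mathbb E_n$ for the average over the $n$ training pairs.

### 2.1 Score matching as least squares

Let $(x,y)\in\mathbb R^D\times\mathbb R$ be jointly Gaussian, and let $g\sim\mathcal N(0,I)$ be independent of it. For $k\in[k_0,K]$ set
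$$\alpha=\alpha(k)=e^{-k/2},\qquad h=h(k)=1-e^{-k},\qquad x(k)=\alpha x+\sqrt h\,g .$$
We write a score model as $s(x',y,k)=(f(x',y,k)-x')/h$ and work with the *denoiser* $f$. Up to a constant factor, the score matching loss is
$$\ell(x,y;f)=\|\alpha x-f\|_{x,y}^2,\qquad\text{where}\quad\|\varphi\|_{x,y}^2:=\int_{k_0}^K\mathbb E_g\|\varphi\|^2\,\frac{dk}{h^2}$$
and $f$ is evaluated at $(x(k),y,k)$. The true conditional score corresponds to $f^\star=\mathbb E[\alpha x\mid x(k),y]$. By Pythagoras, the score error at label $y$ is
$$\mathrm{err}(y;f):=\mathbb E\big[\|f-f^\star\|_{x,y}^2\mid y\big]=\mathbb E\big[\ell(x,y;f)-\ell(x,y;f^\star)\mid y\big].$$
Its average is $\mathcal E(f):=\mathbb E\,\mathrm{err}(y;f)$.

### 2.2 Conditional generation

Given a target label $a$, the sampler starts from $X_0\sim\mathcal N(0,I)$ and runs
$$dX_\tau=\Big[\frac{X_\tau}2+\frac{f(X_\tau,a,K-\tau)-X_\tau}{h(K-\tau)}\Big]d\tau+dW_\tau,\qquad 0\le\tau\le K-k_0 .\tag{3}$$
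Let $Q_{f,a}$ be the law of its endpoint, and $P_a^k$ the law of $x(k)$ given $y=a$. We use two classical facts.

**Time reversal** (Anderson, 1982). If $f=f^\star$ and (3) is started from $P_a^K$ instead, then $X_\tau\sim P_a^{K-\tau}$.

**Girsanov's bound** (Karatzas & Shreve, 1991, §§3.5, 5.3, with the chain rule and data processing for KL). Let $b,b'$ be Borel drifts of at most linear growth. The equations $dX=b\,d\tau+dW$ and $dX'=b'\,d\tau+dW'$ have weak solutions that are unique in law, and
$$\mathrm{KL}(X_S\,\|\,X'_S)\le \mathrm{KL}(X_0\,\|\,X_0')+\tfrac12\,\mathbb E\int_0^S\|(b-b')(\tau,X_\tau)\|^2d\tau .$$

## 3 Problem Setting: Generative Bandits with Gaussian Data

### 3.1 Interaction process

The offline data $\mathcal D=(x^i)_{i\le n}$ are i.i.d. copies of $x=Vz$. Here $V\in\mathbb R^{D\times m}$ has orthonormal columns, $z\sim\mathcal N(0,\Sigma)$, and $0\prec\lambda_{\min}I\preceq\Sigma\preceq I$. With $\Pi=VV^\top$, the reward and the validity penalty are
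$$r_\theta(x)=\theta^\top\Pi x,\qquad c(x)=\|(I-\Pi)x\| .$$
The parameter $\theta_*\sim q$ is a unit vector independent of $\mathcal D$.

In round $t$ the agent plays $x_t$ and observes $y_t=r_{\theta_*}(x_t)+\epsilon_t$. The history $H_t$ consists of $\mathcal D$ and $(x_s,y_s)_{s<t}$. Given $(H_t,\theta_*,x_t)$, the noise has mean zero and variance at most $R^2$. This includes the sub-Gaussian noise of [GB].

### 3.2 Optimality measures

The *target* of a parameter $\theta$ is a measurable function $a(\theta)\in[0,\bar y]$, where $\bar y\le1$. In [GB] it is the maximum of $r_\theta$ over the support of the data. That support is a whole subspace, so the maximum is finite only if $r_\theta\equiv0$. We allow any target, for instance the maximum over a bounded set of designs.

Attach to $x$ the label $y=r_\theta(x)+\xi$, with independent $\xi\sim\mathcal N(0,1/D)$, and let $\beta=V^\top\theta$. Gaussian conditioning gives
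$$x\mid y\sim\mathcal N\big(yVb_\theta,\;VC_\theta V^\top\big),\qquad b_\theta=\frac{\Sigma\beta}{\|\beta\|_\Sigma^2+1/D},\qquad 0\preceq C_\theta\preceq I .\tag{4}$$
Hence $\|b_\theta\|\le\min\{\sqrt D,\,1/\|\beta\|_\Sigma\}$. Also $\mathbb E[r_\theta(x)\mid y]=\gamma(\theta)y$, where $1-\gamma(\theta)=(1+D\|\beta\|_\Sigma^2)^{-1}$.

The benchmark action is described in two ways in [GB]: as a draw from the exact conditional law at the target (Lemma D.1 there), and as a maximizer (Definition 2 there). These differ because $\gamma<1$. We treat both:
$$\mathcal{BR}_r=\sum_{t=1}^T\mathbb E\big[\gamma(\theta_*)a(\theta_*)-r_{\theta_*}(x_t)\big],\qquad \mathcal{BR}_r^{\max}=\mathcal{BR}_r+T\,\mathbb E\big[(1-\gamma(\theta_*))\,a(\theta_*)\big].\tag{5}$$
The misgeneration regret is $\mathcal{BR}_c=\sum_{t\le T}\mathbb E\,c(x_t)$.

## 4 Diffusion Posterior Sampling

The algorithm of [GB] uses a class $\mathcal F$ of denoisers. Round $t$ proceeds as follows, with fresh randomness.

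1. Draw $\tilde\theta_t$ from the posterior law of $\theta_*$ given $H_t$, and set $\tilde y_t=a(\tilde\theta_t)$.
2. Label the data by $y^i=r_{\tilde\theta_t}(x^i)+\xi_i$, with $\xi_i\sim\mathcal N(0,1/D)$.
3. Choose $\hat f_t\in\arg\min_{f\in\mathcal F}\mathbb E_n\,\ell(x,y;f)$ by a fixed measurable rule.
4. Play $x_t\sim Q_{\hat f_t,\tilde y_t}$.

Like [GB], we take these steps to be well defined. In round $t$, the objects $f^\star$, $\mathrm{err}$ and $\mathcal E$ refer to the labels produced by $\tilde\theta_t$.

The terminal time is left open in [GB]. We take $K\ge2+\log n$ and count $K$ as a logarithmic factor.

## 5 Theoretical Guarantees: Reward and Misgeneration Regret

**Assumption 1 (Architecture and realizability).** Each $f\in\mathcal F$ has the form $f(x,y,k)=U\psi(U^\top x,y,k)$, where $U\in\mathbb R^{D\times m}$ has orthonormal columns and $\psi$ is Borel. For $q$-almost every $\theta$, the true denoiser $f^\star$ lies in $\mathcal F$.

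**Assumption 2 (Bounded actions and rewards).** For all $t$, we have $\mathbb E\|x_t\|^2\le L^2$, and $\mathbb E\,r_\theta(x_t)^2\le B^2$ for $\theta\in\{\theta_*,\tilde\theta_t\}$.

One may always take $B=L$. Assumption 2 therefore weakens the condition $\|x_t\|\le L$ of [GB]. That condition cannot hold when $D>m$, because $x_t$ has a nondegenerate Gaussian component (see the proof of Lemma A.4).

**Proposition 1 (Regret decomposition).** *We have $\mathcal{BR}_c=T\,\mathbb E\,c(x_1)$ and*
$$\mathcal{BR}_r=\underbrace{\sum_{t=1}^T\mathbb E\big[r_{\tilde\theta_t}(x_t)-r_{\theta_*}(x_t)\big]}_{\text{learning term}}+\underbrace{T\,\mathbb E\big[\gamma(\tilde\theta_1)\tilde y_1-r_{\tilde\theta_1}(x_1)\big]}_{\text{sampling term}} .$$

Only the sampling term needs control of the size of $\mathcal F$. Although [GB] calls the decoder class arbitrary, its Eq. (23) uses a log-covering number of order $Dm$. Without such a hypothesis (1) is false (Appendix C). The norm is not specified there, and we use
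$$\|f\|_\omega=\sup_{x,y,k}\frac{\|f(x,y,k)\|}{\omega(x,y)},\qquad \omega(x,y)=\|x\|+\sqrt D\,(1+|y|).$$

**Assumption 3 (Capacity).** For some $G\ge1$, every $f\in\mathcal F$ satisfies $\|f\|_\omega\le G$. In this norm $\mathcal F$ has a $1/n$-net $\mathcal F_0\subseteq\mathcal F$ with $\log|\mathcal F_0|=\widetilde O(Dm)$.

We read $\mathrm{OnlineDS}(T)$ as a ratio of score errors, following the description after Eq. (5) of [GB]. Since regret is deterministic, we use an almost sure bound on this ratio: a number $\kappa\ge1$ such that
$$\mathrm{err}(\tilde y_t;\hat f_t)\le\kappa^2\,\mathcal E(\hat f_t)\qquad\text{for all }t\le T .$$
The notation $\widetilde O$ hides logarithms and the constants $R,B,G,\lambda_{\min}$.

**Theorem 1 (Reward and misgeneration regret).** *Under Assumptions 1 and 2,*
$$\mathcal{BR}_c\le T\Big(\sqrt{2k_0D}+8L\sqrt{k_0mK/\lambda_{\min}}\Big).\tag{6}$$
*If Assumption 3 also holds, then*
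$$|\mathcal{BR}_r|\le\tfrac12\,Tk_0\bar y+\widetilde O\big(m\sqrt T+T\kappa\,k_0^{5/2}\big).\tag{7}$$

**Recovering the printed bounds.** Let $D\ge m^2$. If $L$ is a constant, or more generally $L=O(\sqrt m)$, then (6) is $\widetilde O(T\sqrt{k_0D})$, which gives (2).

Inequality (7) gives (1) when $\bar y\ge k_0^{3/2}$. For any fixed $\bar y>0$, this holds once $n\ge(Dm^2+D^2m)/\bar y^4$. For smaller targets we obtain (1) with $k_0^{3/2}$ in place of $\bar y$. Some such floor is necessary for general classes (Appendix C).

**Gaussian score models.** These provisos disappear for the natural class of this model, the scores of Gaussians of the form (4). For a constant $\sigma\in(0,1]$, let $\mathcal G_\sigma$ consist of the denoisers with
$$\psi(u,y,k)=u-h\,(\alpha^2C+hI)^{-1}(u-\alpha yb),\qquad 0\preceq C\preceq I,\quad\|b\|\le1/\sigma .$$
By (4), this class contains $f^\star$ whenever $\|V^\top\theta\|_\Sigma\ge\sigma$. That norm is also treated as a constant in [GB], in passing from Lemma D.7 to Theorem 5.1.

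**Corollary 1.** *Let $D\ge m^2$, $k_0\le1$, and $\|V^\top\theta_*\|_\Sigma\ge\sigma$ almost surely. Let $\mathcal F\subseteq\mathcal G_\sigma$ satisfy Assumption 1. Then, with no further assumptions and no shift factor,*
$$|\mathcal{BR}_r|=\widetilde O\big(m\sqrt T+Tk_0\bar y\big),\qquad\mathcal{BR}_c=\widetilde O\big(T\sqrt{k_0D}\big).$$

**Regret against a maximizer.** If $\|V^\top\theta_*\|_\Sigma\ge\sigma$, the extra term in (5) is at most $T\bar y/(D\sigma^2)$. When $n\le mD^8$ we have $1/D\le k_0$, so the same rates hold for $\mathcal{BR}_r^{\max}$. For unrestricted $n$ the extra term cannot be dropped (Appendix C).

## 6 Related Work

**Posterior sampling.** Exchanging the true and sampled parameters is the basic device of Osband et al. (2013) and Russo & Van Roy (2014). Zhu et al. (2026) bound our learning term by Cauchy–Schwarz and concentration, for Gaussian and strongly log-concave priors. Hamidi & Bayati (2021) avoid confidence sets for general bounded priors through a potential for posterior covariances, with exact maximization. The recursion in Lemma A.1 is the least-squares recursion of Lai & Wei (1982), taken in expectation. Including the current action in the design matrix is familiar from Azoury & Warmuth (2001).

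**Diffusion models on subspaces.** The architecture and the linear dynamics orthogonal to $U$ come from Chen et al. (2023). Yuan et al. (2023) and Li et al. (2024) extend them to reward conditioning, and deduce subspace recovery from a generalization bound for the score. Lemma A.4 uses only the value of the training loss. Yeats et al. (2025) study a related link between the denoising loss and intrinsic dimension.

**Score estimation and sampling.** Lemmas A.2 and A.3 are short versions of known arguments. The first is the usual fast-rate proof for least squares, applied to score matching by Oko et al. (2023), Yakovlev & Puchkin (2025) and Stéphanovitch et al. (2025). The second combines the KL bound of Song et al. (2021) with a standard Hellinger inequality. Its closest precedent is the analysis of bounded rewards by Fu et al. (2024).

## 7 Conclusions

Both regret bounds follow from Proposition 1 and four lemmas, and these lemmas include the work that [GB] imports. The reduction to round one and the training-loss argument for subspace recovery are the two steps we have not seen in earlier work on this problem. The reduction also explains why an offline guarantee applies to rewards that are chosen adaptively using the same data. As in [GB], the posterior, the empirical minimizer and the reverse diffusion are assumed exact.

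# Appendix

## A Regret Analysis

If $k_0>1$, Theorem 1 follows from $\mathcal{BR}_c\le TL$ and $|\mathcal{BR}_r|\le T(1+B)$. So let $k_0\le1$. Then $n\ge2$, and we use freely that
$$e^{-K}\le\frac1n,\qquad \frac{\max\{D^2m,\;m(m+1)\}}n\le k_0^6\le k_0,\qquad \frac k{1+k}\le h(k)\le k .$$

### A.1 Regret decomposition

*Proof of Proposition 1.* Given $H_t$, the parameters $\tilde\theta_t$ and $\theta_*$ have the same law. Since $H_t$ contains $\mathcal D$, the pair $(\mathcal D,\tilde\theta_t)$ has the law of $(\mathcal D,\theta_*)$ for every $t$. Each round produces $x_t$ from this pair by the same randomized rule, so the law of $(\tilde\theta_t,x_t)$ does not depend on $t$. This proves the first identity.

For the second, replace $\gamma(\theta_*)a(\theta_*)$ in (5) by $\gamma(\tilde\theta_t)\tilde y_t$, which has the same mean. Then add and subtract $r_{\tilde\theta_t}(x_t)$. ∎

### A.2 Bounding the reward regret

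#### A.2.1 The learning term

**Lemma A.1.** *With $\Gamma=m\log(1+TL^2/m)$,*
$$\sum_{t=1}^T\mathbb E\big|r_{\tilde\theta_t}(x_t)-r_{\theta_*}(x_t)\big|\le2\sqrt{T\,\Gamma\,(1+B^2+R^2\Gamma)}=\widetilde O(m\sqrt T).$$

*Proof.* Put $z_t=V^\top x_t$, $\beta_*=V^\top\theta_*$, $\delta_t=V^\top(\tilde\theta_t-\theta_*)$ and $A_t=I+\sum_{s<t}z_sz_s^\top$. The rank-one determinant formula gives
$$u_t:=\|z_t\|^2_{A_{t+1}^{-1}}=1-\frac{\det A_t}{\det A_{t+1}}\le\log\frac{\det A_{t+1}}{\det A_t}.$$
By AM–GM and Jensen, $\sum_t\mathbb E\,u_t\le\mathbb E\log\det A_{T+1}\le\Gamma$.

Let $\hat\beta_t=A_t^{-1}\sum_{s<t}y_sz_s$ and $\zeta_t=A_t(\hat\beta_t-\beta_*)$. Then $\zeta_1=-\beta_*$ and $\zeta_{t+1}=\zeta_t+\epsilon_tz_t$. When we expand the square, the cross term has mean zero. Since $A_{t+1}\succeq A_t$,
$$\mathbb E\|\zeta_{t+1}\|^2_{A_{t+1}^{-1}}\le\mathbb E\|\zeta_t\|^2_{A_t^{-1}}+R^2\,\mathbb E\,u_t .$$
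Thus $\mathbb E\|\hat\beta_t-\beta_*\|^2_{A_t}=\mathbb E\|\zeta_t\|^2_{A_t^{-1}}\le1+R^2\Gamma$. The same bound holds with $V^\top\tilde\theta_t$ in place of $\beta_*$, because $\hat\beta_t$ and $A_t$ are functions of $H_t$. Therefore
$$\mathbb E\|\delta_t\|^2_{A_{t+1}}=\mathbb E\|\delta_t\|^2_{A_t}+\mathbb E(\delta_t^\top z_t)^2\le4(1+R^2\Gamma)+4B^2 .$$
The reward difference in round $t$ is $|\delta_t^\top z_t|\le\|\delta_t\|_{A_{t+1}}\sqrt{u_t}$. Sum over $t$ and apply Cauchy–Schwarz. ∎

#### A.2.2 The sampling term

Condition on $\tilde\theta_1=\theta$ and write $\hat f=\hat f_1$. The training pairs are then i.i.d. copies of the pair $(x,y)$ in (4).

**Lemma A.2 (Score error).** *Under Assumptions 1 and 3, $\mathbb E\,\mathcal E(\hat f)=\widetilde O(k_0^5)$, uniformly in $\theta$.*

*Proof.* Abbreviate $\ell_f=\ell(x,y;f)$, and define the envelope
$$\Phi=\int_{k_0}^K\mathbb E_g\big(\|x\|+G\,\omega(x(k),y)\big)^2\,\frac{dk}{h^2}.$$
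For $f,f'\in\mathcal F$, the triangle inequality for $\|\cdot\|_{x,y}$ gives
$$0\le\ell_f\le\Phi,\qquad|\ell_f-\ell_{f'}|\le2\sqrt\Phi\,\|f-f'\|_{x,y}\le2\Phi\,\|f-f'\|_\omega .\tag{8}$$
Since $\int_{k_0}^K h^{-2}dk\le2K+2/k_0$, we have
$$\Phi\le O\big(G^2D(K+1/k_0)\big)\cdot\big(1+\|x\|^2/D+y^2\big).$$
Here $\|x\|^2/D+y^2$ is a nonnegative quadratic form in centered Gaussians, with mean at most 3. Hence $\mathbb E\,e^{\Phi/M_0}\le2$ for some $M_0=O(G^2D(K+1/k_0))$.

Put $M=M_0\log(2n)$. Then $\mathbb E\,\Phi\le M$. As $ue^{-u/M_0}$ decreases for $u\ge M_0$,
$$\mathbb E\big[\Phi\mathbf 1_{\Phi>M}\big]\le M\,\mathbb E\,e^{(\Phi-M)/M_0}\le M/n .$$

Let $d_f=(\ell_f-\ell_{f^\star})\mathbf 1_{\Phi\le M}$. By (8),
$$|d_f|\le M,\qquad \mathbb E\,d_f\ge\mathcal E(f)-M/n,\qquad\mathbb E\,d_f^2\le4M\mathcal E(f).$$
Using $e^{-u}\le1-u+u^2$ for $|u|\le1$, we get
$$\mathbb E\,e^{-d_f/(8M)}\le\exp\Big(\frac1{8n}-\frac{\mathcal E(f)}{16M}\Big).$$
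By independence, $Z_f=\frac12\mathcal E(f)-\mathbb E_nd_f$ satisfies $\mathbb E\,e^{nZ_f/(8M)}\le e^{1/8}$. Summing over the net and applying Jensen gives
$$\mathbb E\max_{f\in\mathcal F_0}Z_f\le(8\log|\mathcal F_0|+1)\,M/n .$$

Let $f'\in\mathcal F_0$ be within $1/n$ of $\hat f$. Since $\mathbb E_n\ell_{\hat f}\le\mathbb E_n\ell_{f^\star}$, (8) gives
$$\mathbb E_nd_{f'}\le\mathbb E_n\big[2\Phi/n+\Phi\mathbf 1_{\Phi>M}\big],$$
and the right side has mean at most $3M/n$. By (8) again,
$$\mathcal E(\hat f)\le\mathcal E(f')+2M/n=2Z_{f'}+2\,\mathbb E_nd_{f'}+2M/n .$$
Taking expectations,
$$\mathbb E\,\mathcal E(\hat f)\le(16\log|\mathcal F_0|+10)\frac Mn=\widetilde O\Big(\frac{D^2m}{nk_0}\Big)=\widetilde O(k_0^5).\qquad∎$$

**Lemma A.3 (From score error to reward).** *If $\|f\|_\omega<\infty$, $|a|\le1$ and $Q=Q_{f,a}$, then*
$$\big|\mathbb E_Q\,r_\theta-\alpha(k_0)\gamma(\theta)a\big|^2\le\Big(\frac Dn+\frac{\mathrm{err}(a;f)}2\Big)\big(4+2\,\mathbb E_Q\,r_\theta^2\big).$$

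*Proof.* By (4), $P_a^k$ is Gaussian with mean $\alpha aVb_\theta$ and covariance between $hI$ and $I$. At $k=K$, its mean has squared norm at most $De^{-K}$, and each covariance eigenvalue $v$ satisfies $v-1-\log v\le e^{-K}$. Hence $\mathrm{KL}(P_a^K\,\|\,\mathcal N(0,I))\le D/n$. With $P=P_a^{k_0}$, time reversal and Girsanov's bound give
$$\mathrm{KL}(P\|Q)\le D/n+\mathrm{err}(a;f)/2 .$$
Factor $dP-dQ=(\sqrt{dP}-\sqrt{dQ})(\sqrt{dP}+\sqrt{dQ})$. By Cauchy–Schwarz and $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$,
$$|\mathbb E_P\,r_\theta-\mathbb E_Q\,r_\theta|^2\le\mathrm{KL}(P\|Q)\,\big(2\,\mathbb E_P\,r_\theta^2+2\,\mathbb E_Q\,r_\theta^2\big).$$
Under $P$, the reward has mean $\alpha(k_0)\gamma(\theta)a$ and variance at most 1, so $\mathbb E_P\,r_\theta^2\le2$. ∎

### A.3 Bounding the misgeneration regret

**Lemma A.4.** *Under Assumptions 1 and 2, $\mathbb E\,c(x_1)\le\sqrt{2k_0D}+8L\sqrt{k_0mK/\lambda_{\min}}$.*

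*Proof.* Let $U$ be the matrix of $\hat f_1$ and let $N=I-UU^\top$. Put
$$\Delta=\|NV\|_F^2=m-\|U^\top V\|_F^2=\|(I-\Pi)U\|_F^2 .$$
Splitting $x_1=Nx_1+UU^\top x_1$ gives $c(x_1)\le\|Nx_1\|+\sqrt\Delta\,\|x_1\|$. By Cauchy–Schwarz, it suffices to prove
$$\mathbb E\|Nx_1\|^2\le2k_0D,\qquad\mathbb E\,\Delta\le64\,k_0mK/\lambda_{\min}.\tag{9}$$

**Noise outside the learned subspace.** Condition on $\hat f_1$. Since $N\hat f_1=0$, each coordinate of (3) in the range of $N$ is a centered Gaussian. Its variance solves $v'=(1-2/h)v+1$ with $v(0)=1$. The function $\tau\mapsto h(K-\tau)$ solves the same equation. Their difference starts at $e^{-K}$ and shrinks, since $1-2/h<0$. The final variance is thus at most $h(k_0)+e^{-K}\le2k_0$. This proves the first bound in (9).

**Error in the learned subspace.** Again because $N\hat f_1=0$,
$$\ell(x,y;\hat f_1)\ge\|Nx\|^2\int_{k_0}^{2k_0}\frac{e^{-2}}{k^2}\,dk\ge\frac{\|Nx\|^2}{15k_0}.$$
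The conditional mean $f^\star$ predicts $\alpha x$ at least as well as $\Pi x(k)=\alpha x+\sqrt h\,\Pi g$ does. So
$$\mathbb E\,\ell(x,y;f^\star)\le m\int_{k_0}^K\frac{dk}h\le m\Big(K+\log\frac1{k_0}\Big)\le2mK .$$
The training loss of $\hat f_1$ is at most that of $f^\star$. Hence $\mathbb E\big[\mathbb E_n\|Nx\|^2\big]\le30\,k_0mK$.

The matrix $S=\Sigma^{-1/2}\,\mathbb E_n[zz^\top]\,\Sigma^{-1/2}$ has $\mathbb E\|S-I\|_F^2=m(m+1)/n\le k_0$. By Markov's inequality, $S\succeq I/2$ except with probability at most $4k_0$. When $S\succeq I/2$,
$$\mathbb E_n\|Nx\|^2=\mathbb E_n\|NVz\|^2\ge\lambda_{\min}\Delta/2 .$$
Otherwise we use $\Delta\le m$. Thus $\mathbb E\,\Delta\le60\,k_0mK/\lambda_{\min}+4k_0m$, which gives (9). ∎

### A.4 The regret theorem

*Proof of Theorem 1.* Proposition 1 and Lemma A.4 give (6).

For (7), Lemma A.1 bounds the learning term. For the sampling term, apply Lemma A.3 conditionally on $(\tilde\theta_1,\hat f_1)$, and then Cauchy–Schwarz. As $1-\alpha(k_0)\le k_0/2$,
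$$\big|\mathbb E[\gamma(\tilde\theta_1)\tilde y_1-r_{\tilde\theta_1}(x_1)]\big|\le\frac{k_0\bar y}2+\sqrt{\Big(\frac Dn+\frac{\kappa^2}2\,\mathbb E\,\mathcal E(\hat f_1)\Big)(4+2B^2)} .$$
By Lemma A.2, the square root is $\widetilde O(\kappa k_0^{5/2})$. ∎

## B The Gaussian Score Class

This appendix proves Corollary 1. It also shows that our assumptions can hold simultaneously.

**Capacity.** Since $0\preceq h(\alpha^2C+hI)^{-1}\preceq I$, every $f\in\mathcal G_\sigma$ has $\|f\|_\omega\le1/\sigma$. The map $(U,C,b)\mapsto f$ is $O(1/(\sigma k_0))$-Lipschitz into $\|\cdot\|_\omega$. It has at most $3Dm$ parameters, each bounded by $1/\sigma$. Choosing one member of $\mathcal F$ from each occupied cell of a fine grid gives Assumption 3, with $\log|\mathcal F_0|=O(Dm\log(n/\sigma))$.

**Moments.** The score of $f$ is $-(\alpha^2UCU^\top+hI)^{-1}(x-\alpha yUb)$. In an eigenbasis of $UCU^\top$, the process $X_\tau-\alpha(K-\tau)\,aUb$ has independent coordinates. Each solves $dY=(\frac12-\frac1v)Y\,d\tau+dW$ with $0<v(\tau)\le1$. So $Q_{f,a}$ has covariance at most $I$, and the $j$-th coordinate of its mean is
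$$\big(\alpha(k_0)-\rho_j\alpha(K)\big)\,a\,(Ub)_j,\qquad\rho_j\in[0,1]\text{ independent of }a .\tag{10}$$
Together with the first bound in (9), whose proof did not use Assumption 2, this gives Assumption 2 with
$$B^2=1+\sigma^{-2},\qquad L^2=m+\sigma^{-2}+2k_0D .$$

**Misgeneration.** If $k_0D\le m$, then $L=O(\sqrt m)$ and (6) gives the claim. Otherwise $\mathcal{BR}_c\le TL=O(T\sqrt{k_0D})$.

**Reward.** Since $f-f^\star$ is linear in $(x(k),y)$, (4) gives $\mathrm{err}(y;f)=e_0+e_1y^2$ with $e_0,e_1\ge0$. As $\mathbb E\,y^2\ge\sigma^2$, it follows that $\mathrm{err}(1;f)\le\mathcal E(f)/\sigma^2$. In particular, $\kappa=1/\sigma$ is admissible.

By (10), the discrepancy $\mathbb E_Q\,r_\theta-\alpha(k_0)\gamma(\theta)a$ is linear in $a$. Apply Lemma A.3 at $a=1$, multiply the resulting bound on the discrepancy by $\tilde y_1\le\bar y$, and use Lemma A.2. The sampling term is then at most $T\bar y\,\big(k_0/2+\widetilde O(k_0^{5/2})\big)$ in absolute value. Lemma A.1 completes the proof. ∎

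## C Counterexamples to Stronger Readings

Take $D=m=1$, $V=\Sigma=\theta_*=1$, and $T=n\to\infty$. Then $\gamma=1/2$. If the shift factor stays bounded, the right side of (1) is $o(T)$.

**The maximizer as benchmark.** Let $\mathcal F=\mathcal G_1$ and $a=1$, so that $\kappa=1$. By Corollary 1 and (5), $\mathcal{BR}_r^{\max}=T/2+o(T)$. So (1) fails for $\mathcal{BR}_r^{\max}$ when $n$ is unrestricted.

For the remaining examples, let $f_\phi(x,y,k)=f^\star(x,\phi(y),k)$ for a Borel map $\phi$. Explicitly, $f_\phi=x-h(x-\alpha\phi(y)/2)/v$ with $v=\alpha^2/2+h$. Separating the mean and the variance in $g$ gives
$$\ell(x,y;f_\phi)=c_0+c_1(\phi(y)-2x)^2,\qquad\mathrm{err}(y;f_\phi)=c_1(\phi(y)-y)^2,$$
where $c_0\ge0$ and $c_1=\int_{k_0}^K\alpha^2/(4v^2)\,dk>0$ are constants. By (10), the generated reward has mean $(1+o(1))\,\phi(a)/2$. Assumptions 1 and 2 hold in both examples below.

**No capacity bound.** Allow every $\phi$ and let $a=1$. One empirical minimizer has $\phi(y^i)=2x^i$ and $\phi=0$ elsewhere. Its score error is $c_1$ at the target and $2c_1$ on average, so $\kappa=1$. Yet $\mathcal{BR}_r=T/2$.

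**Raw losses in the shift factor, or a vanishing target.** Let $\phi_0(y)=-1$ when $|y-a|\le n^{-2}$, and $\phi_0(y)=y$ otherwise. Allow $\phi\in\{\pm\mathrm{id},\pm\phi_0\}$, where the signs correspond to $U=\pm1$. Assumption 3 holds.

With probability tending to one, no training label falls in the window and $\sum_ix^iy^i>0$. Then $\phi_0$ is a minimizer, and we break ties in its favor. Thus $\mathcal{BR}_r/T\to(a+1)/2$. This has two consequences.

- For $a=1$, the ratio $\mathbb E[\ell\mid y=a]/\mathbb E\,\ell$ is at most 3. So (1) fails for general classes if OnlineDS is formed from raw denoising losses rather than score errors.
- For $a=\bar y=0$, the shift factor is finite and the second term of (1) vanishes, while the regret is linear. So general classes need some floor on $\bar y$.
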